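# Minimax Sample Size for the Identification of Dense Kronecker Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to learn a Granger causality network with $p=p_1p_2$ nodes whose topology is a Kronecker product. We consider large Gaussian networks with no input, known noise covariance, a fixed stability margin, exponentially decaying impulse responses, and factors that are at least half full. If the edges have strength at least $\beta\le c_0/\sqrt p$, the minimax sample size is $p+1/(\beta^2\min\{p_1,p_2\})$ up to logarithmic factors. For $p_1=p_2$ and $\beta=p^{-a}$ with $1/2<a<3/4$, it is of exact order $p$, and with a small multiple of $p$ samples the worst-case fraction of wrong edges is nearly that of coin tossing. The lower bound comes from a stable feedback loop that hides the topology of a subnetwork.

## 1. Introduction

A first description of a large collection of signals is the directed graph that says which of them help to predict which others (Granger, 1969). Learning this graph from a short record requires prior information. Chiuso and Pillonetto (2012) encode sparsity through a kernel with one scale factor for each possible edge. Zorzi (2022) considers networks with $p=p_1p_2$ nodes and adjacency matrix $E_1\otimes E_2$, and reduces the number of scale factors from $p^2$ to $p_1^2+p_2^2$. The Kronecker structure constrains only the support, so every edge keeps its own dynamics. Simulations with 60% full factors show a clear gain. The accompanying analysis assumes orthogonal regressors, which by a rank count requires at least $Tp$ samples for impulse responses of length $T$.

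One may suspect that far fewer samples are enough. If $p_1=p_2$, the topology consists of $2p$ bits, and each bit is shared by $p$ edges. Pooling the energy of $p$ edges of strength $\beta$ suggests a sample size of $1/(\sqrt p\,\beta^2)$. For the strongest edges that a fixed stability margin allows, this is only $\sqrt p$.

We show that this improvement is impossible in the worst case, and we determine what is possible. Let $q=\min\{p_1,p_2\}$. For the stable, dense, input-free models of Section 2, with $p$ large and $\beta\le c_0/\sqrt p$, the minimax sample size for exact recovery satisfies, for each fixed $\varepsilon\in(0,1]$,

$$c\Big(p+\frac1{q\beta^2}\Big)\le N_{\mathcal K}\le C_\varepsilon\Big(p+\frac1{q\beta^{2+\varepsilon}}\Big). \tag{1}$$

The term $p$ is needed even to decide one entry of the larger factor when the rest of the topology is known. If $q$ is large and $\beta\le p^{-1/2-\varepsilon}$, order $p$ samples are needed just to beat coin tossing by a fixed margin.

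Lower bounds for networks without Kronecker structure are given by Bento et al. (2011) and Kang and Hajek (2021). The former prove a bound of order $p$ for dense linear diffusions. They divide the entropy of the signed support, of order $p^2$, by an information rate of order $p$. When $p_1=p_2$, a Kronecker topology has too little entropy for that count to give a growing bound.

Our obstruction is the correlation among the regressors, whose role in static regression is studied by Bradic et al. (2018) and Kong and Valiant (2018). For well-conditioned designs, Kong and Valiant find that the explained variance can be estimated to any fixed accuracy from sublinearly many samples, and they give corresponding sublinear lower bounds. We borrow the general idea of matching low-order moments under a random rotation from this literature; see also Fanizza et al. (2026). Here the noise covariance is known, the correlations must be generated by the network itself, and the support must be exactly a prescribed one. To reach a linear bound we also have to control order $\log p$ moments without losing a logarithm.

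The upper bound uses U-statistics to remove bias, as do Kong and Valiant (2018), Koltchinskii (2022) and Chang and Kuchibhotla (2026). Its pooling statistic is of the type used by Chen and Qin (2010).

Section 2 defines the models, and Section 3 states the problem and two tools. Section 4 constructs the hidden subnetworks and proves the lower bounds. Section 5 proves the upper bounds, and Section 6 concludes.

### Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Total variation distance is $d_{TV}$. We write $(n)_d=n(n-1)\cdots(n-d+1)$, and $\sum^{\ne}$ is a sum over ordered tuples of distinct indices in $\{1,\dots,n\}$. The delay operator is $z^{-1}$. The 0–1 matrix $\mathrm{supp}(G)$ marks the nonnull entries of $G(z)$.

Positive constants $c,C$ depend only on the parameters $\kappa,\gamma$ below and may change from line to line. A subscript $\varepsilon$ indicates further dependence. "Large" means larger than a number depending only on $\kappa,\gamma$ and, where present, $\varepsilon$.

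## 2. Kronecker Models

We observe $y(1),\dots,y(N)\in\mathbb R^p$ from

$$y(t)=G(z)y(t)+e(t),\qquad G(z)=\sum_{t\ge1}G_tz^{-t}.$$

The system starts at rest, and $e$ is white Gaussian noise with identity covariance. The nodes are divided into $p_1$ known modules of $p_2$ nodes each.

Fix $\kappa>1$ and $\gamma\in(0,1)$. The class $\mathcal S(\beta)$ consists of the models such that:

- **(A1)** $\sum_t\kappa^t\|G_t\|\le\gamma$;
- **(A2)** every nonnull entry of $G(z)$ has an impulse response of $\ell_2$ norm at least $\beta$.

The subclass $\mathcal K(\beta)$ also requires:

- **(A3)** $\mathrm{supp}(G)=E_1\otimes E_2$, where at least half of the entries of each $E_i\in\{0,1\}^{p_i\times p_i}$ equal one.

Put $b=(1-\gamma)^{-2}$. By (A1), the filter $H=(I-G)^{-1}$ satisfies $\sum_t\kappa^t\|H_t\|\le\sqrt b$. In particular, the whole record has covariance at most $bI$.

In $\mathcal K(\beta)$ we have $p^2\beta^2/4\le\sum_t\|G_t\|_F^2\le p$, so the class is empty for $\beta>2/\sqrt p$. **From now on $p$ is large and $0<\beta\le c_0/\sqrt p$**, where $c_0\le1$ is a small constant depending on $\kappa,\gamma$. Relabeling the nodes exchanges the two factors, so we may order $p_1,p_2$ as convenient.

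## 3. Problem Formulation

**Problem.** Find the smallest $N$, denoted $N_{\mathcal K}$, for which some estimator returns $\mathrm{supp}(G)$ with probability at least $3/4$ for every $G\in\mathcal K(\beta)$. Define $N_{\mathcal S}$ in the same way for $\mathcal S(\beta)$. Estimators may use $\kappa,\gamma,\beta$.

We also consider the index $\mathrm{ERR}$ of Zorzi (2022), the fraction of the $p^2$ entries of $\mathrm{supp}(G)$ that are estimated incorrectly. Coin tossing has expected $\mathrm{ERR}$ equal to $1/2$.

We use the following standard fact (Vershynin, 2018, Theorem 4.4.5): the ones of any $v\times v$ 0–1 matrix can be given signs so that the result has norm at most $C\sqrt v$.

The next two lemmas serve both the lower and the upper bounds. The first rests on the orthogonality in Hoeffding's (1948) decomposition.

**Lemma 1.** Let $\xi_1,\dots,\xi_n$ be i.i.d., with $n\ge d^2$. Let $M_1(\xi),\dots,M_d(\xi)$ be zero-mean matrices of compatible sizes with all moments finite. Put

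$$\Pi=\frac1{(n)_d}\sum^{\ne}M_1(\xi_{j_1})\cdots M_d(\xi_{j_d}),\qquad \bar M_l=\frac1n\sum_jM_l(\xi_j).$$

Then $\mathbb E|\ell(\Pi)|^2\le4\operatorname{Var}\ell(\bar M_1\cdots\bar M_d)$ for every linear functional $\ell$.

*Proof.* Expand $\bar M_1\cdots\bar M_d$. The terms with distinct indices add up to $(n)_dn^{-d}\,\Pi$, and $(n)_dn^{-d}\ge1/2$. Every other term involves fewer than $d$ of the $\xi_j$. A term of $\Pi$ has zero mean in each of its $d$ variables, so it is orthogonal to those other terms and to constants. ∎

**Lemma 2.** Let $Y,Y'$ be jointly Gaussian zero-mean $u\times n$ matrices, each with covariance at most $bI$ when vectorized. If $m\ge1$ and $u+m\le n$, then

$$\big(\mathbb E\|YY'^\top-\mathbb EYY'^\top\|^m\big)^{1/m}\le C\sqrt{n(u+m)}.$$

*Proof.* For unit vectors $a,a'$, the variable $a^\top YY'^\top a'$ is a quadratic form in a standard Gaussian vector. Its matrix has norm at most $b$ and rank at most $n$. By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), it deviates from its mean by more than $C(\sqrt{nt}+t)$ with probability at most $2e^{-t}$. Take a union bound over two $1/4$-nets of the sphere, each of size at most $9^u$, and integrate the tail. ∎

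## 4. Hidden subnetworks

In a chain of moving averages only neighboring stages are correlated. The predictor, however, must invert the whole chain, so it links the input of the chain directly to its output. We place such a chain in randomly rotated coordinates, where the data reveal only its Gram matrix. The first result says that the Gram matrix almost forgets how the two ends are matched.

**Proposition 3.** Let $k\ge2$ and $n\ge\max\{k^2,N+2k\}$. Let $\Omega=I+\Delta$ be symmetric and block tridiagonal, with $k\times k$ blocks of size $N\times N$ and $\|\Delta\|\le1/2$. Fix $U,V\in\mathbb R^{N\times r}$.

For $Q\in SO(r)$, let $X=(X_1;\dots;X_k)\in\mathbb R^{kN\times r}$ have mean $(U;0;\dots;0;VQ)$ and independent Gaussian columns with covariance $\Omega$. Let $\xi_1,\dots,\xi_n\sim\mathcal N(0,I_N)$ be independent of each other and of $X$. Then the law $P_Q$ of

$$S=\sum_{i=1}^kX_iX_i^\top+\sum_{j=1}^n\xi_j\xi_j^\top$$

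satisfies

$$d_{TV}(P_Q,P_I)\le9\|U\|_F\Big(C\sqrt{(N+k)/n}\Big)^{k-1}.$$

*Proof.* Write $Q=e^A$ with $A$ skew-symmetric and $\|A\|\le\pi$. Put

$$\mu_U=(U;0;\dots;0),\qquad \mu_V=(0;\dots;0;V),\qquad \mu_s=\mu_U+\mu_Ve^{sA}.$$

Let $\mathbb E_s$ denote expectation when $X$ has mean $\mu_s$. For an $N\times N$ matrix $\Theta>0$, Gaussian integration gives

$$\varphi_s:=\mathbb E_se^{-\operatorname{tr}(\Theta S)/2}=\alpha(\Theta)\,e^{-\operatorname{tr}(\mu_s^\top\Gamma\mu_s)/2},\qquad \Gamma=(\Omega+I_k\otimes\Theta^{-1})^{-1},$$

where $\alpha(\Theta)$ does not depend on $s$. Hence

$$\partial_s\log\varphi_s=-\operatorname{tr}(\mu_U^\top\Gamma\mu_Ve^{sA}A).$$

Let $\Psi=I_k\otimes\Theta(I+\Theta)^{-1}$. Then $\Gamma=(\Psi^{-1}+\Delta)^{-1}=\Psi-\Psi\Delta\Gamma$, and iteration gives

$$\Gamma=\sum_{l=0}^{k-2}(-\Psi\Delta)^l\Psi+\Gamma',\qquad \Gamma'=(-\Psi\Delta)^{k-1}\Gamma.$$

The sum has block bandwidth at most $k-2$, so its $(1,k)$ block vanishes. The sum is also symmetric. Thus $\Gamma'$ is symmetric and $\operatorname{tr}(\mu_U^\top\Gamma'\mu_UA)=0$. It follows that

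$$\partial_s\log\varphi_s=-\operatorname{tr}\big(\mu_U^\top(-\Psi\Delta)^{k-1}\Gamma\mu_sA\big). \tag{2}$$

We now write (2) as the expectation of a variable that does not involve $\Theta$. Let $\Pi$ be as in Lemma 1, with $d=k-1$ and every $M_l(\xi)$ equal to $\big(I_k\otimes(\xi\xi^\top-I)\big)\Delta$. Set

$$\omega_s=\operatorname{tr}\big(\mu_U^\top\Pi\,\Omega^{-1}(X-\mu_s)A\big).$$

Tilt the joint law by $e^{-\operatorname{tr}(\Theta S)/2}/\varphi_s$. The variables $X,\xi_1,\dots,\xi_n$ remain independent. Each $\xi_j$ now has covariance $(I+\Theta)^{-1}$, so $\Pi$ has mean $(-\Psi\Delta)^{k-1}$. Also $\Omega^{-1}(X-\mu_s)$ has mean $-\Gamma\mu_s$. Thus the tilted mean of $\omega_s$ equals (2), and

$$\varphi_1-\varphi_0=\int_0^1\mathbb E_s\big[\omega_se^{-\operatorname{tr}(\Theta S)/2}\big]\,ds.$$

A finite signed measure on the positive semidefinite cone is determined by its Laplace transform. Therefore

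$$(P_Q-P_I)(\cdot)=\int_0^1\mathbb E_s[\omega_s\mathbf 1\{S\in\cdot\}]\,ds,$$

and $d_{TV}(P_Q,P_I)\le\sup_s\mathbb E_s|\omega_s|$.

Finally, integrate over $X$ and apply Lemma 1 to each entry of $\mu_U^\top\Pi$:

$$\mathbb E_s\omega_s^2\le2\pi^2\,\mathbb E\|\mu_U^\top\Pi\|_F^2\le8\pi^2\|U\|_F^2\;\mathbb E\Big\|\frac1n\sum_j\xi_j\xi_j^\top-I\Big\|^{2k-2}.$$

Lemma 2 completes the proof. ∎

**Theorem 4.** Let $\varepsilon\in(0,1)$ and $N\le c_\varepsilon p$. Let $\mathcal V$ be a set of at most $(1-\varepsilon)p$ nodes, partitioned into $v$ groups of size at most $g$, where

$$v\le p/\log^2p,\qquad \beta g\sqrt v\le p^{-\varepsilon}. \tag{3}$$

Call $E\in\{0,1\}^{p\times p}$ *admissible* if it equals one outside $\mathcal V\times\mathcal V$ and is constant on each product of two groups.

There is a law $\mathbb P_*$ with the following property. For every admissible $E$ there is a random $G\in\mathcal S(\beta)$ with $\mathrm{supp}(G)=E$ such that the law $\mathbb P_E$ of the record, averaged over $G$, satisfies $d_{TV}(\mathbb P_E,\mathbb P_*)\le1/p$.

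*Proof.* **Construction.** Put $\rho=\gamma/(5\kappa^2)$ and $r=2v$. Let $k$ be the largest integer with $\rho^{k+1}\ge p^{-\varepsilon/2}$, so that $k$ is of order $\varepsilon\log p$.

Arrange the nodes outside $\mathcal V$ into $m$ disjoint pairs, leaving at most one node over. Let $\mathcal H\subset\mathbb R^p$ be the $m$-dimensional space spanned by the differences of paired coordinate vectors. By (3), $n:=m-kr\ge\varepsilon p/3$. We choose four objects.

1. $B\in\mathbb R^{p\times r}$ has as columns the normalized indicators of the $v$ groups, followed by those of $v$ of the pairs. These columns are orthonormal and lie in $\mathcal H^\perp$.

2. $D$ vanishes on $\mathcal V\times\mathcal V$ and has entries $\pm\beta$ elsewhere. Paired nodes have equal rows and equal columns, so $D$ and $D^\top$ vanish on $\mathcal H$. Duplicating rows and columns at most doubles the norm, so we can take $\|D\|\le C\beta\sqrt p$. We fix $c_0$ small enough that $\kappa\|D\|\le\gamma/2$.

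3. Let $\Xi$ be a $v\times v$ sign matrix with the group pattern of $E$ and $\|\Xi\|\le C\sqrt v$. By (3), $M=\rho^{-k-1}g\beta\,\Xi$ has norm at most one. Let
$$Q=\begin{bmatrix}M&(I-MM^\top)^{1/2}\\(I-M^\top M)^{1/2}&-M^\top\end{bmatrix},$$
with the last column negated if necessary so that $Q\in SO(r)$.

4. Draw a uniformly random orthonormal basis $O$ of $\mathcal H$. Split its first $kr$ vectors into matrices $O_1,\dots,O_k\in\mathbb R^{p\times r}$.

With $O_0=B$ and $O_{k+1}=BQ$, define

$$G(z)=Dz^{-1}-\sum_{0\le l<i\le k+1}(-\rho z^{-2})^{i-l}O_iO_l^\top. \tag{4}$$

Only $Q$ depends on $E$. Let $\mathbb P_*$ be the law of the record when $Q=I$.

**Membership in the class.** The coefficient of $z^{-2d}$ is $\pm\rho^d[O_d\cdots O_{k+1}][O_0\cdots O_{k+1-d}]^\top$. Both brackets have orthonormal columns, so this coefficient has norm at most $\rho^d$. Thus

$$\sum_t\kappa^t\|G_t\|\le\gamma/2+\sum_{d\ge1}(\gamma/5)^d\le\gamma.$$

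Outside $\mathcal V\times\mathcal V$, every entry of $G_1=D$ has modulus $\beta$. On $\mathcal V\times\mathcal V$, only the term $l=0$, $i=k+1$ of (4) survives. Its entry between groups of sizes $g',g''$ is zero if $E$ vanishes there, and otherwise has modulus $g\beta/\sqrt{g'g''}\ge\beta$. Hence $G\in\mathcal S(\beta)$ and $\mathrm{supp}(G)=E$.

**Law of the data.** Let $w$ and $e_w$ be the projections of $y$ and $e$ on $\mathcal H^\perp$. For $0\le i\le k$ put $x_i=O_i^\top y$ and $e_i=O_i^\top e$. From $e=(I-G)y$ we obtain $e_i=\sum_{l\le i}(-\rho z^{-2})^{i-l}x_l$ for $1\le i\le k$. Consequently

$$\begin{aligned}x_1&=e_1+\rho z^{-2}x_0,\\ x_i&=e_i+\rho z^{-2}e_{i-1}\qquad(2\le i\le k),\\ (I-Dz^{-1})w&=e_w+\rho z^{-2}BQe_k.\end{aligned} \tag{5}$$

The other $n$ coordinates of $y$ in the basis $O$ are independent white noises, with records $\xi_1,\dots,\xi_n\in\mathbb R^N$. Since $Qe_k$ is standard white noise, the law of $w$ depends on neither $Q$ nor $O$.

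Let $X_i,\mathbf e_i\in\mathbb R^{N\times r}$ be the records of $x_i,e_i$, and let $Z$ be the $N\times N$ matrix of the delay $z^{-2}$. Observing $w$ is equivalent to observing

$$W=\mathbf e_0+\rho Z\mathbf e_kQ^\top$$

together with the independent noise $(I-BB^\top)e_w$. Note that $WQ=\mathbf e_0Q+\rho Z\mathbf e_k$. Given $w$, the matrix $\mathbf e_k$ therefore has independent Gaussian columns with covariance $\Sigma=(I+\rho^2Z^\top Z)^{-1}$. Its mean is $VQ$, where $V=\rho\Sigma Z^\top W$. The variables $\mathbf e_1,\dots,\mathbf e_{k-1}$ and $\xi_j$ remain independent standard Gaussians.

By (5), given $w$, the matrix $X=(X_1;\dots;X_k)$ has mean $(U;0;\dots;0;VQ)$ with $U=\rho ZX_0$. Both $U$ and $V$ are functions of $w$ that do not involve $Q$. The columns of $X$ are independent with covariance

$$\Omega=\mathcal L\,\mathrm{diag}(I,\dots,I,\Sigma)\,\mathcal L^\top,$$

where $\mathcal L$ is block bidiagonal, with $I$ on the diagonal and $\rho Z$ below it. This $\Omega$ is block tridiagonal. Its spectrum lies in $[(1-\rho)^2/(1+\rho^2),(1+\rho)^2]\subset[1/2,3/2]$.

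The record of the component of $y$ in $\mathcal H$ is $[X_1\cdots X_k\ \xi_1\cdots\xi_n]\,O^\top$, and $O$ is independent of $(w,X,\xi)$. Two matrices with the same Gram matrix differ by an orthogonal factor on the right. Hence, given $(w,X,\xi)$, the law of this record depends only on the matrix $S$ of Proposition 3.

Apply that proposition conditionally on $w$. Since $\mathbb E\|U\|_F^2\le bNr\le bp^2$, we get

$$d_{TV}(\mathbb P_E,\mathbb P_*)\le Cp\Big(C\sqrt{(N+k)/(\varepsilon p)}\Big)^{k-1}.$$

As $k$ is of order $\varepsilon\log p$, a small enough $c_\varepsilon$ makes the last factor at most $p^{-3}$. ∎

**Corollary 5.** We have

$$N_{\mathcal K}\ge c\Big(p+\frac1{q\beta^2}\Big),\qquad N_{\mathcal S}\ge\frac{c\log p}{\beta^2}.$$

*Proof.* Let $p_1\ge p_2=q$.

*The term $p$.* Take $\mathcal V$ to be the first two modules, with singleton groups. Then $v=2q\le2\sqrt p$, and (3) holds with $\varepsilon=1/5$. Two admissible topologies are the complete network and the one obtained from it by setting $[E_1]_{1,2}=0$. Both satisfy (A3). For $N\le cp$, the two error probabilities of any test between the corresponding mixtures add up to at least $1-2/p$. Hence $N_{\mathcal K}\ge cp$.

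*The term $1/(q\beta^2)$.* We use a standard random-sign argument; compare Ramdas et al. (2016). We may assume $1/(q\beta^2)\ge p$, so that $q^2\beta^2\le p^{-1/2}$.

As the null model, connect all the nodes of modules $3,\dots,p_1$ at lag one, with coefficients $\pm\beta$ and norm at most $C\beta\sqrt p$. As the alternative, add a link $\beta\Xi z^{-1}$ from module 2 to module 1, where $\Xi$ has independent signs. All these models belong to $\mathcal K(\beta)$.

Condition on the white signal $y_2$ of module 2, and let $S=\sum_{t<N}y_2(t)y_2(t)^\top$. With $\Xi'$ an independent copy of $\Xi$, the likelihood ratio has second moment

$$\mathbb E\exp\big(\beta^2\operatorname{tr}(\Xi S\Xi'^\top)\big)\le\exp(\beta^4q^2\|S\|^2/2).$$

So the conditional total variation distance is at most $\beta^2q\|S\|$. Lemma 2, with columns added if $N\le q+1$, gives $\mathbb E\|S\|\le C(N+q)$. The distance is therefore below $1/2$ when $N\le c/(q\beta^2)$.

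*The class $\mathcal S(\beta)$.* Start from a complete lag-one network with entries $\pm\beta$ and norm at most $C\beta\sqrt p$, and delete one of its $p^2$ edges. Each resulting law has Kullback–Leibler divergence at most $bN\beta^2/2$ from the original. By Fano's inequality, the error probability is at least $1-(bN\beta^2/2+\log2)/\log p^2$. ∎

**Corollary 6.** Let $\varepsilon\in(0,1/2)$, let $q$ be large, and let $\beta\le p^{-1/2-\varepsilon}$. If $N\le c_\varepsilon p$, every estimator satisfies

$$\sup_{G\in\mathcal K(\beta)}\mathbb E[\mathrm{ERR}]\ge\tfrac12-\varepsilon.$$

*Proof.* This time let $p_2\ge p_1=q$. Let $\mathcal V$ consist of the first $u=\lfloor(1-\varepsilon/2)q\rfloor$ modules. Split each of them into groups of size between $\lceil\log^2p\rceil$ and twice that number. Then $\beta g\sqrt v\le Cp^{-\varepsilon}\log p$, so Theorem 4 applies with $\varepsilon/2$.

Let $E_2$ be all ones. Fill the leading $u\times u$ block of $E_1$ with independent fair bits, and the rest with ones. If the record were drawn from $\mathbb P_*$, it would be independent of these bits, and the expected $\mathrm{ERR}$ would be at least $(u/q)^2/2$. Using the true laws changes this by at most $1/p$. By Chebyshev's inequality, (A3) fails with probability at most $4/(\varepsilon q)^2$. The supremum is thus at least

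$$\frac12-\frac\varepsilon2-\frac1q-\frac1p-\frac4{(\varepsilon q)^2}\ge\frac12-\varepsilon.\qquad∎$$

**Remark 7.** The bound $cp$ also holds for the hierarchical networks of Zorzi (2022), where $p_1=p_2$ and $E_1=E_2$. Take for $\mathcal V$ the nodes having one of their two indices in $\{1,2\}$, with singleton groups and $\varepsilon=1/5$. Then compare the complete network with the one in which $[E_1]_{1,2}=[E_2]_{1,2}=0$.

## 5. Topology Estimation

We build an estimate of $G$ with negligible bias and then pool it over the edges that share an entry of $E_1$ or $E_2$. Let $G\in\mathcal S(\beta)$ and $L=\lceil C\log(1/\beta)\rceil$, with a sufficiently large constant. All the record lengths used below satisfy $N\le\beta^{-4}$.

**Independent segments.** Let $\tilde y(t)=\sum_{s=0}^LH_se(t-s)$. The records of $y$ and $\tilde y$ are $\mathbf He$ and $\tilde{\mathbf H}e$, where both matrices are lower triangular with unit diagonal. The Kullback–Leibler divergence of the second law from the first is

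$$\tfrac12\|\mathbf H^{-1}(\tilde{\mathbf H}-\mathbf H)\|_F^2\le2bNp\kappa^{-2L}\le C\beta^2.$$

By Pinsker's inequality, we may analyze any estimator on $\tilde y$ at a cost $C\beta$ in probability.

Cut the time axis into segments of length $3L$. The last $2L$ samples of $\tilde y$ in different segments are i.i.d. Measuring time within segment $j$, put

$$\hat R^j_\tau=\frac1L\sum_{t=L+1}^{2L}\tilde y(t+\tau)\tilde y(t)^\top,\qquad \hat R^j_{-\tau}=(\hat R^j_\tau)^\top,\qquad 0\le\tau\le L.$$

The means $R_\tau$ of these matrices satisfy $\sum_\tau\kappa^{|\tau|}\|R_\tau\|\le b$.

**Tapered predictor.** For complex $\lambda$, define

$$T(\lambda)=[\lambda^{|t-s|}R_{t-s}]_{s,t=1}^L,\qquad W(\lambda)=[\lambda R_1\ \cdots\ \lambda^LR_L],$$

$$F(\lambda)=\sum_{d=1}^L\frac{W(\lambda)}b\Big(I-\frac{T(\lambda)}b\Big)^{d-1}.$$

The $R_\tau$ differ from the covariance lags of the stationary version of $y$ by at most $2b\kappa^{-L}$ in summed norm. That process has spectral density at least $I/4$. Hence $I/5\le T(1)\le bI$, and the Yule–Walker equations give

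$$\|[G_1\cdots G_L]\,T(1)-W(1)\|\le C\kappa^{-L}.$$

Summing the geometric series, we obtain

$$\|F(1)-[G_1\cdots G_L]\|\le Ce^{-cL}\le\beta^3. \tag{6}$$

Put $\nu=1/(15b)$, so that $\|I-T(1)/b\|\le1-3\nu$. Since $\sup_{\tau\ge0}|\lambda^\tau-1|\kappa^{-\tau}\to0$ as $\lambda\to1$, there is a constant $\eta_0\in(0,1/2)$ such that

$$\|W(\lambda)\|\le b,\quad \|I-T(\lambda)/b\|\le1-2\nu,\quad \|F(\lambda)\|\le C\qquad\text{for }|\lambda-1|\le2\eta_0. \tag{7}$$

Form $\hat T^j(\lambda)$ and $\hat W^j(\lambda)$ from the $\hat R^j_\tau$ in the same way. From $n$ segments we get the unbiased estimate

$$\hat F(\lambda)=\sum_{d=1}^L\frac1{(n)_d}\sum^{\ne}\frac{\hat W^{j_1}(\lambda)}b\prod_{l=2}^d\Big(I-\frac{\hat T^{j_l}(\lambda)}b\Big).$$

**Proposition 8.** Let $|\lambda|\le1$, $|\lambda-1|\le2\eta_0$ and $\Lambda=\sum_{|\tau|\le L}|\lambda|^{|\tau|}$. Suppose that $n\ge L^2$ and $nL\ge C\Lambda^2(p+L)$, with $C$ sufficiently large. Then

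$$\operatorname{Var}\langle M,\hat F(\lambda)\rangle\le CL/n\qquad\text{whenever }\|M\|_F=1.$$

*Proof.* Let $\bar R_\tau$ be the average of $\hat R^j_\tau$ over the segments, and put

$$\delta=b^{-1}\sum_{|\tau|\le L}|\lambda|^{|\tau|}\|\bar R_\tau-R_\tau\|.$$

This variable bounds the norm of the averaged fluctuation of every factor in $\hat F$. By Lemma 2 and Minkowski's inequality,

$$(\mathbb E\delta^{4L})^{1/(4L)}\le C\Lambda\sqrt{(p+L)/(nL)}\le\nu.$$

In the $d$-th term of $\hat F$, write each factor as its mean plus its fluctuation. Consider the summand with fluctuations in a given set of $i\ge1$ positions. By Lemma 1, its contribution to $\langle M,\hat F\rangle$ has standard deviation at most twice that of $\langle M,P\rangle$. Here $P$ is the same product with each fluctuation replaced by its average over the segments.

Let $Y$ be the $p\times2nL$ matrix of the samples used. Lemma 2 gives $\mathbb E\|Y\|^4\le C(nL)^2$. The derivative of $Y$ along a unit direction in the noise has Frobenius norm at most $\sqrt b$. The derivative of each $\bar R_\tau$ then has Frobenius norm at most $2\sqrt b\,\|Y\|/(nL)$. That of an averaged factor, which has at most $L^2$ blocks, is at most $L$ times larger. With (7), this gives

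$$\|\nabla\langle M,P\rangle\|\le C\,\frac{\|Y\|}n\,i\,\delta^{i-1}(1-2\nu)^{d-i}.$$

Apply the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, followed by Cauchy–Schwarz. The standard deviation of $\langle M,P\rangle$ is at most $C\sqrt{L/n}\;i\,\nu^{i-1}(1-2\nu)^{d-i}$. The claim follows from

$$\sum_{d\ge1}\sum_{i=1}^d\binom di\,i\,\nu^{i-1}(1-2\nu)^{d-i}=\sum_{d\ge1}d(1-\nu)^{d-1}=\nu^{-2}.\qquad∎$$

At $\lambda=1$ the noise of $2L+1$ lags accumulates, which costs logarithmic factors. The first bound below avoids them by working at $|\lambda|<1$ and extrapolating to $\lambda=1$.

**Theorem 9.** For $\varepsilon\in(0,1]$,

$$N_{\mathcal K}\le C_\varepsilon\Big(p+\frac1{q\beta^{2+\varepsilon}}\Big).$$

Moreover,

$$N_{\mathcal K}\le C\log^4(1/\beta)\Big(p+\frac1{q\beta^2}\Big),\qquad N_{\mathcal S}\le\frac{C\log^4(1/\beta)}{\beta^2}.$$

*Proof.* **The test.** Suppose that $\hat G$ estimates the first $L$ coefficients of $G$ and is padded with zeros. Suppose also that

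$$\|\mathbb E\hat G-G\|_F\le\beta/10,\qquad \operatorname{Cov}(\operatorname{vec}\hat G)\le\sigma^2I. \tag{8}$$

Let $\mathcal J$ be a set of $s^2$ entries of $G(z)$, of which either none or at least half are nonnull. By (A3), each entry of $E_1$ or $E_2$ is decided by such a set, with $s=p_2$ or $s=p_1$ respectively.

Compute an independent copy $\hat G'$ from other segments. Declare $\mathcal J$ nonnull if $\langle\hat G_{\mathcal J},\hat G'_{\mathcal J}\rangle>s^2\beta^2/6$. With $\mu=\mathbb E\hat G_{\mathcal J}$, this statistic has mean $\|\mu\|_F^2$ and variance at most $Ls^2\sigma^4+2\sigma^2\|\mu\|_F^2$. In the two cases we have $\|\mu\|_F\le0.1s\beta$ and $\|\mu\|_F\ge0.6s\beta$. By Chebyshev's inequality, the error probability is at most

$$C(L\theta^2+\theta),\qquad \theta=\sigma^2/(s\beta^2). \tag{9}$$

If one test errs with probability at most $\alpha$, a majority of $2m+1$ independent repetitions errs with probability at most $2^{2m+1}\alpha^{m+1}$. There are at most $2p^2\le2\beta^{-4}$ decisions. It is therefore enough to bring each error probability down to $C_\varepsilon\beta^5$.

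**The first bound.** Put $\eta=2^{-24/\varepsilon}\eta_0$ and $J=\lceil(\varepsilon/8)\log_2(1/\beta)\rceil$, and let

$$\hat G=\sum_{j<J}\frac{\eta^j}{j!}\hat F^{(j)}(1-\eta),\qquad n=\Big\lceil\frac{C_\varepsilon}L\Big(p+\frac1{q\beta^{2+\varepsilon}}\Big)\Big\rceil.$$

By (7), $F$ is bounded on the disc with center $1-\eta$ and radius $\eta_0$. Cauchy's estimates give

$$\|\mathbb E\hat G-F(1)\|\le C(\eta/\eta_0)^J\le C\beta^3.$$

Together with (6) and (A1), this bounds the Frobenius bias by $C\sqrt p\,\beta^3\le\beta/10$.

On the circle with center $1-\eta$ and radius $\eta/2$ we have $\Lambda\le4/\eta$. Since $p+1/(q\beta^2)\ge1/\beta$, the conditions of Proposition 8 hold on this circle. By Cauchy's formula, (8) holds with $\sigma^2=C4^JL/n$. Then $\theta\le CL^2\beta^{3\varepsilon/4}$, so (9) is at most $\beta^{\varepsilon/2}$. Taking $m=\lceil10/\varepsilon\rceil$ suffices, and the total length is $6(2m+1)nL$.

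**The other two bounds.** Take $\hat G=\hat F(1)$ and $n=\lceil CL^2(p+1/(q\beta^2))\rceil$. Proposition 8 applies with $\Lambda=2L+1$, so (8) holds with $\sigma^2=CL/n$. For a large enough constant in $n$, (9) is at most $1/8$. Taking $m=\lceil5\log_2(1/\beta)\rceil$ suffices, and the total length is at most $CL^4(p+1/(q\beta^2))$.

For $\mathcal S(\beta)$, test every edge separately. This replaces $s$ and $q$ by one, and $p\le\beta^{-2}$ gives the stated bound. ∎

**Corollary 10.** Inequality (1) holds. Up to powers of $\log(1/\beta)$, the ratio $N_{\mathcal S}/N_{\mathcal K}$ equals $\min\{q,\,1/(p\beta^2)\}$. If $p_1=p_2$, then:

- for $\beta=c_0/\sqrt p$, we have $cp\le N_{\mathcal K}\le Cp$ and $c\log p\le N_{\mathcal S}/N_{\mathcal K}\le C\log^4p$;
- for $\beta=p^{-a}$ with fixed $a\in(1/2,3/4)$, exact recovery is possible from $C_ap$ samples. For every fixed $\varepsilon>0$, the worst-case expected $\mathrm{ERR}$ with $c_{a,\varepsilon}\,p$ samples is at least $1/2-\varepsilon$.

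*Proof.* Combine Corollaries 5 and 6 with Theorem 9. When $q=\sqrt p$, the exponent in Theorem 9 can be chosen so that $q\beta^{2+\varepsilon}\ge1/p$ in both cases. ∎

## 6. Conclusions

For dense stable networks, a Kronecker topology lowers the detectable edge strength, but it does not bring the worst-case sample size below the order of the number of nodes. At the largest edge strength, no choice of kernel or tuning rule can save more than a power of $\log p$ over the best estimator that ignores the structure. For weaker edges the saving grows to about $\min\{p_1,p_2\}$.

These are minimax statements, and they do not rule out larger gains for sparse factors or typical coefficients. The estimator of Section 5 establishes attainability and is not meant to be computationally efficient. A logarithmic gap remains when the term $1/(q\beta^2)$ dominates or is close to $p$.
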